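\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}

\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Esp}{\mathbb{E}}
\newcommand{\TS}{\mathsf{TS}}
\newcommand{\Pb}{\mathsf{Problem}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\goal}{\mathsf{goal}}
\newcommand{\init}{\mathsf{init}}
\newcommand{\Sall}{\Sigma_{\mathrm{all}}}
\newcommand{\Ssure}{\Sigma_{\mathrm{sure}}}
\newcommand{\eps}{\varepsilon}

\title{Sure Reachability in Multi-weighted Markov Decision Processes:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
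\maketitle

\begin{abstract}
A theorem of Bouyer, Gonz\'alez, Markey and Randour concerns Markov decision processes with two integer weights in which no cycle has negative first weight. It states that one can decide in pseudo-polynomial time whether some strategy reaches the target with enough first weight on every outcome, while keeping the expected second weight strictly below a threshold. We give a short proof that needs no theory of stochastic shortest paths: after the usual unfolding, such a strategy exists exactly when one system of linear inequalities is infeasible. Under the same assumption on cycles, the method also decides the percentile version of the problem. Finally, we correct the definition of their approximation scheme for that version, and prove in a few lines that it converges when one of the two weights is positive on all cycles.
\end{abstract}

\section{Introduction}

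\paragraph{Guarantees and expected costs.}
A controller that charges electric vehicles must deliver enough energy in every scenario, and should cause little wear to the network on average. Motivated by this application, Bouyer, Gonz\'alez, Markey and Randour~\cite{BGMR18} study Markov decision processes (MDPs) with two weights $w_1$ and~$w_2$. Their $\Pb(\eps)$ asks for a strategy that always reaches a target, collects enough~$w_1$ with probability at least $1-\eps$, and has a small expected sum of~$w_2$. Their theorem states that $\Pb(0)$ is decidable in pseudo-polynomial time when all cycles have non-negative $w_1$-weight. They also study the \emph{cartography} of the problem, that is, its dependence on~$\eps$.

\paragraph{Stochastic shortest paths.}
The difficulty in this theorem is that nothing is assumed about~$w_2$, so that the classical analysis of stochastic shortest paths~\cite{BT91} does not apply. The proof in~\cite{BGMR18} stores $w_1$ in the states, passes from sure to almost-sure reachability, and calls the general shortest-path algorithm of Baier et al.~\cite{BBD18}. That algorithm rests on a classification of end components, on mean-payoff optimization, and on the repeated removal of zero-weight components. The passage to almost-sure reachability is also delicate: as written, it fails on a four-state MDP (see the end of Section~\ref{sec:zero}).

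Other treatments of weights of both signs restrict the strategies. Bertsekas and Yu~\cite{BY16} optimize over proper stationary policies by perturbing the costs, assuming that the optimal cost is finite. The closest work to ours is that of Guillot and Stauffer~\cite{GS17}. Assuming that no circulation has negative cost, they use a flow decomposition to show that a linear program gives the optimum over policies of finite expected duration. They also show that policies of bounded duration approach this optimum, once costly exits to the target are added.

\paragraph{Multi-constrained problems in MDPs.}
We borrow the following ideas.
\begin{itemize}
\item Storing a weight in the states, and then keeping only the edges that are safe for the worst case, is the method of Bruy\`ere et al.~\cite{BFRR17} for one positive weight (see also~\cite{RRS15}). Our unfolding is essentially that of~\cite{BGMR18}, which draws on~\cite{RRS17}.
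\item Our inequalities are the usual Bellman inequalities. The principle that the optimum over terminating policies is the largest solution of Bellman's equation is found, for non-negative costs, in~\cite{Ber17}. Solutions of such inequalities serve as certificates in~\cite{FJB20}, and for several objectives in~\cite{BCK24}.
\item For $\eps>0$, we use the convexity of the set of achievable values, as in~\cite{EKVY08}. We handle its boundary by deleting non-optimal edges, as Berthon, Katoen and Winkler~\cite{BKW24} do for sure parity with reachability thresholds.
\end{itemize}

\paragraph{Our contributions.}
We prove the theorem of~\cite{BGMR18} at full strength (Theorem~\ref{thm:main}) without ever leaving the class of strategies that surely reach the target. Such a strategy is a finite tree, so any solution of the Bellman inequalities bounds its cost from below, by induction. An edge followed by such strategies is again such a strategy, so the infimum of their costs satisfies these inequalities. These two observations replace both the passage to almost-sure reachability and the shortest-path theory. We need no end components, flow decomposition, truncation of strategies or optimal strategy, and negative $w_2$-cycles need no separate treatment. The only outside facts used are K\"onig's lemma and the polynomial-time solvability of linear inequalities.

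That proof ends in Section~\ref{sec:zero}. Section~\ref{sec:carto} treats the cartography in the same spirit. The two approximating sequences of~\cite{BGMR18} have the same limit if all cycles have positive $w_1$-weight, or if all have positive $w_2$-weight. For this limit to be the true threshold in general, the sequences must be defined from sure strategies. We also decide $\Pb(\eps)$ for every rational~$\eps$ when all cycles have non-negative $w_1$-weight, which was left open in~\cite{BGMR18}.

\section{Preliminary definitions}

\subsection{Definition of the model}

\begin{definition}
A \emph{weighted MDP} consists of a finite set $S$ of states, an initial state~$s_\init$, a set $T\subseteq S$ of targets, a finite set of \emph{edges} $(s,\delta)$ with $s\in S$ and $\delta$ a probability distribution on~$S$, and one or more weights $w\colon S\times S\to\mathbb{R}$. Every state has an outgoing edge. Each target is a \emph{sink}: its only edge is a loop, whose weights are~$0$.
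\end{definition}

The \emph{successors} of an edge $(s,\delta)$ are the states $s'$ with $\delta(s')>0$, and sums over $s'$ range over these states only. A \emph{path} is a sequence of states in which each state is followed by a successor of one of its edges. A finite path is a \emph{history}, and its weight is the sum of the weights of its steps. Assumptions on cycles do not concern the loops on targets. In the input of an algorithm, all numbers are rational and written in binary.

A \emph{strategy} $\sigma$ maps each history to a distribution on the edges that leave its last state. Together with a starting state~$s$, it defines a probability measure $\Prob_{\sigma,s}$ on infinite paths, with expectation $\Esp_{\sigma,s}$. Its \emph{outcomes} from $s$ are the infinite paths all of whose prefixes have positive probability. When no starting state is mentioned, it is~$s_\init$.

We call $\sigma$ \emph{sure from~$s$} if all its outcomes from $s$ visit~$T$. These outcomes, cut at their first visit to~$T$, then form a finitely branching tree with no infinite branch. By K\"onig's lemma this tree is finite. Its height is the \emph{height} of $\sigma$ from~$s$.

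\subsection{Payoff functions}

For an infinite path, let $\tau$ be the number of steps until its first visit to~$T$, and let the \emph{truncated sum} $\TS_w$ be the $w$-weight of these steps. Both are $+\infty$ if $T$ is never visited. For a sure strategy, the expectation of $\TS_w$ is a finite sum.

\begin{example}\label{ex:walk}
Take the states $s=s_\init$, $t_+$, $t_-$ and a target $\goal$. From~$s$, an edge $a$ leads to $t_+$ or $t_-$ with probability $1/2$ each, and an edge $b$ leads to $\goal$. Both $t_+$ and $t_-$ return to~$s$. Let $w_2(s,t_\pm)=\pm1$, and let $w_2$ vanish elsewhere. Let $w_1=1$ except on the target loop.

Let $\sigma^*$ play $b$ if the $w_2$-weight of the history is~$-1$, and $a$ otherwise. The simple random walk hits $-1$ almost surely, so $\Esp_{\sigma^*}(\TS_{w_2})=-1$. However, $\sigma^*$ is not sure.
\end{example}

\section{The problem}

Let $\calM$ be an MDP with $n$ states, one target $\goal$ and two weights $w_1,w_2$, and let $\nu_1,\nu_2\in\mathbb{Q}$. We exclude the trivial case $s_\init=\goal$. Following~\cite[Section~3]{BGMR18}, a \emph{solution to $\Pb(\eps)$} is a strategy $\sigma$ such that
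\begin{enumerate}
\item $\sigma$ is sure;
\item $\Prob_\sigma(\TS_{w_1}\ge\nu_1)\ge1-\eps$;
\item $\Esp_\sigma(\TS_{w_2})<\nu_2$.
\end{enumerate}
Each outcome of a sure strategy has positive probability. So for $\eps=0$, the first two conditions say that every outcome reaches $\goal$ with $w_1$-weight at least~$\nu_1$.

As in~\cite[Section~7]{BGMR18}, we take $w_1$ to be integer-valued, after scaling $w_1$ and $\nu_1$ if necessary. We put $W=\max|w_1|$. \emph{Pseudo-polynomial} will mean polynomial in $W$, $|\nu_1|$ and the size of the input.

\section{Deciding $\Pb(0)$}\label{sec:zero}

\subsection{The expected weight of sure strategies}

Consider any MDP with a weight~$w$. Let $A$ be the set of states from which a sure strategy exists. This is the usual attractor of~$T$: start from~$T$, and in each round add the states that have an edge whose successors are all present. By induction, after $k$ rounds we have the states with a sure strategy of height at most~$k$.

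Call an edge \emph{safe} if it leaves a state outside $T$ and all its successors are in~$A$. Let $R$ consist of $s_\init$ and the states reachable from it along safe edges. Both $A$ and $R$ are computable in polynomial time.

\begin{lemma}\label{lem:key}
Let $\nu\in\mathbb{R}$. Every sure strategy $\sigma$ satisfies $\Esp_\sigma(\TS_w)\ge\nu$ if, and only if, the following system has a solution $y\in\mathbb{R}^R$:
\begin{align}
y(s_\init)&\ge\nu,\qquad y(s)=0 &&\text{for $s\in R\cap T$,}\label{eq:ends}\\
y(s)&\le\sum_{s'}\delta(s')\bigl(w(s,s')+y(s')\bigr) &&\text{for each safe edge $(s,\delta)$ with $s\in R$.}\label{eq:bell}
\end{align}
\end{lemma}

\begin{proof}
Let $y$ be a solution. We show that $\Esp_{\sigma,s}(\TS_w)\ge y(s)$ whenever $s\in R$ and $\sigma$ is sure from~$s$, by induction on the height. If $s\in T$, both sides are~$0$. Otherwise, consider an edge that $\sigma$ plays first with positive probability. For each of its successors~$s'$, the continuation $\sigma_{s'}\colon h\mapsto\sigma(sh)$ is sure from $s'$ and has smaller height. Hence the edge is safe, and its successors are in~$R$. The induction hypothesis and~\eqref{eq:bell} give
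\begin{equation}\label{eq:step}
\Esp_{\sigma,s}(\TS_w)=\sum_\delta\sigma(s)(\delta)\sum_{s'}\delta(s')\bigl(w(s,s')+\Esp_{\sigma_{s'},s'}(\TS_w)\bigr)\ge y(s).
\end{equation}
At $s=s_\init$, this yields $\Esp_\sigma(\TS_w)\ge\nu$.

Conversely, assume that every sure strategy has expectation at least~$\nu$. If $s_\init\notin A$, no safe edge leaves $s_\init$, and $y(s_\init)=\nu$ is a solution. Otherwise $R\subseteq A$, and for $s\in R$ we put
\[
y(s)=\inf\{\Esp_{\sigma,s}(\TS_w)\mid \sigma\text{ is sure from }s\}\in[-\infty,+\infty).
\]
Then~\eqref{eq:ends} holds. Given a safe edge $(s,\delta)$ with $s\in R$, choose a sure strategy $\sigma_{s'}$ from each successor~$s'$. Playing this edge and then $\sigma_{s'}$ is sure from~$s$, so
\[
y(s)\le\sum_{s'}\delta(s')\bigl(w(s,s')+\Esp_{\sigma_{s'},s'}(\TS_w)\bigr).
\]
Taking the infimum over each $\sigma_{s'}$ gives~\eqref{eq:bell}. Finally, by~\eqref{eq:bell}, a value $-\infty$ anywhere in $R$ would propagate backwards along safe edges to~$s_\init$. Since $y(s_\init)\ge\nu$, all values are finite.
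\end{proof}

\subsection{Keeping track of the first weight}

Assume that all cycles of $\calM$ have non-negative $w_1$-weight. Removing cycles from a history does not increase its weight, and ends with a history of fewer than $n$ steps. Hence
\begin{equation}\label{eq:drop}
\text{every history, from any state, has $w_1$-weight at least $-nW$.}
\end{equation}
Let $K=|\nu_1|+nW$. Equip $\calM$ with a counter $c$ that starts at~$0$, adds up the $w_1$-weights of the steps, and is set to $+\infty$ for good once it exceeds~$K$. Let $\calN$ be the resulting MDP on the pairs $(s,c)$ reachable from $(s_\init,0)$. It inherits its edges, its probabilities and its weight $w_2$ from~$\calM$. Its targets are the pairs $(\goal,c)$ with $c\ge\nu_1$.

\begin{theorem}[{\cite[Section~7]{BGMR18}}]\label{thm:main}
If all cycles of $\calM$ have non-negative $w_1$-weight, then $\Pb(0)$ is decidable in pseudo-polynomial time.
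\end{theorem}

\begin{proof}
A finite counter equals the $w_1$-weight of the history, so it is an integer in $[-nW,K]$. Thus $\calN$ has at most $n(2nW+|\nu_1|+2)$ states. If the counter is infinite, the weight has exceeded $K$ at some point, and by~\eqref{eq:drop} it is still at least $K-nW\ge\nu_1$. In both cases, the history has $w_1$-weight at least $\nu_1$ exactly when $c\ge\nu_1$.

The counter is a function of the history. So, from their initial states, $\calM$ and $\calN$ have the same strategies, with the same probabilities and $w_2$-weights. The solutions to $\Pb(0)$ are therefore the sure strategies of $\calN$ with $\Esp_\sigma(\TS_{w_2})<\nu_2$. By Lemma~\ref{lem:key}, there is one exactly when the system \eqref{eq:ends}--\eqref{eq:bell} for $\calN$, $w_2$ and $\nu_2$ is infeasible. By Khachiyan's theorem~\cite[Chapter~13]{Sch86}, one can decide in polynomial time whether a system of rational linear inequalities has a solution, and find one if so.
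\end{proof}

\begin{remark}
The variants mentioned in~\cite{BGMR18} follow in the same way. If all cycles have non-positive $w_1$-weight, set the counter to $-\infty$ once it falls below~$-K$. For a fixed number of worst-case constraints, each on a weight whose cycles are all non-negative or all non-positive, use one counter per constraint.
\end{remark}

\begin{remark}
It is asserted in~\cite[Section~7]{BGMR18} that $\Pb(0)$ has a solution exactly when the shortest-path value of~$\calN$, an infimum over all strategies, is below~$\nu_2$. Take Example~\ref{ex:walk} with $\nu_1=\nu_2=0$. The strategy $\sigma^*$ shows that this value is negative. Yet $y=0$ solves \eqref{eq:ends}--\eqref{eq:bell} for $\calM$, $w_2$ and~$\nu_2$, so $\Pb(\eps)$ has no solution for any~$\eps$. This affects the reduction only, and not the statement of the theorem.
\end{remark}

\section{Approximated cartography}\label{sec:carto}

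We now let $\eps$ vary. Assumptions on cycles are stated where they are needed.

\subsection{Optimization problems}

Let $\phi^-$ be the event $\TS_{w_1}<\nu_1$, let $\phi_N^-$ be the event $\phi^-\wedge(\tau\le N)$, and let $\psi_N$ be the event $\tau>N$. Let $\Sall$ be the set of strategies for which $\Esp_\sigma(\TS_{w_2})$ exists and is less than~$\nu_2$. They all reach $\goal$ almost surely. Let $\Ssure$ be the set of sure strategies in~$\Sall$. For $\Sigma\subseteq\Sall$, and with $\inf\emptyset=+\infty$, put
\[
\underline{\val}_N(\Sigma)=\inf_{\sigma\in\Sigma}\Prob_\sigma(\phi_N^-),\qquad
\gamma(\Sigma)=\inf_{\sigma\in\Sigma}\Prob_\sigma(\phi^-),\qquad
\overline{\val}_N(\Sigma)=\inf_{\sigma\in\Sigma}\Prob_\sigma(\phi_N^-\vee\psi_N).
\]
The threshold of the cartography is $\gamma=\gamma(\Ssure)$: by definition, $\Pb(\eps)$ has a solution if $\eps>\gamma$, and none if $\eps<\gamma$. The sequences of~\cite{BGMR18} are those of $\Sigma=\Sall$.

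\begin{lemma}\label{lem:limit}
The sequence $\underline{\val}_N(\Sigma)$ is non-decreasing and at most $\gamma(\Sigma)$. The sequence $\overline{\val}_N(\Sigma)$ is non-increasing and tends to~$\gamma(\Sigma)$.
\end{lemma}

\begin{proof}
The events $\phi_N^-$ increase to $\phi^-$. The events $\phi_N^-\vee\psi_N$ decrease to $\phi^-\vee(\tau=\infty)$, so $\inf_N\Prob_\sigma(\phi_N^-\vee\psi_N)=\Prob_\sigma(\phi^-)$ for $\sigma\in\Sigma$. Now exchange the infima over $N$ and~$\sigma$.
\end{proof}

Since $\gamma(\Sall)\le\gamma$, there is no solution for $\eps<\gamma(\Sall)$, which gives Lemmas~2 and~4 of~\cite{BGMR18}. Their Lemma~3 asserts that there is a solution for every $\eps>\gamma(\Sall)$. This needs a hypothesis: in Example~\ref{ex:walk} with $\nu_1=\nu_2=0$, we have $\gamma(\Sall)=0$ and $\gamma=+\infty$. Their idea of switching to a sure strategy does prove the following.

\begin{lemma}
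Assume that from each state there is a sure strategy, and the expectations of $\TS_{w_2}$ over all strategies are bounded below. Then $\gamma(\Sall)=\gamma$. The second assumption holds if all cycles have non-negative $w_2$-weight.
\end{lemma}

\begin{proof}
Choose $L$ such that, from each state, some sure strategy has expectation at most~$L$, and no strategy has expectation below~$-L$. Follow $\sigma\in\Sall$ for $k$ steps, and then switch to such a sure strategy. The result is sure. Conditioning on the first $k$ steps shows that the switch adds at most $2L\,\Prob_\sigma(\psi_k)$ to the expectation, and at most $\Prob_\sigma(\psi_k)$ to the probability of~$\phi^-$. As $\Prob_\sigma(\psi_k)\to0$, the new strategy is in $\Ssure$ for large~$k$, and $\gamma\le\Prob_\sigma(\phi^-)$. The last claim is~\eqref{eq:drop} applied to~$w_2$.
\end{proof}

\subsection{Almost-completeness}

The next lemma applies to both $\Sall$ and $\Ssure$. It shows that the two sequences have the same limit in both cases treated in~\cite[Section~5]{BGMR18}.

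\begin{lemma}\label{lem:complete}
Let $\Sigma\subseteq\Sall$ be non-empty.
\begin{enumerate}
\item If all cycles have positive $w_1$-weight, then $\underline{\val}_N(\Sigma)=\gamma(\Sigma)$ for all large~$N$.
\item If all cycles have positive $w_2$-weight, then $\overline{\val}_N(\Sigma)-\underline{\val}_N(\Sigma)\le\kappa/N$ for some constant $\kappa$ and all $N\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that all cycles have positive $w_i$-weight. There are finitely many simple cycles, so for some $\alpha>0$ all cycles have non-negative weight for $w_i-\alpha$. Removing cycles as in~\eqref{eq:drop} gives a constant $\beta$ with
\[
\TS_{w_i}\ge\alpha\tau-\beta .
\]
If $i=1$, then $\phi^-=\phi_N^-$ as soon as $N\ge(\nu_1+\beta)/\alpha$. If $i=2$, put $\kappa=(\nu_2+\beta)/\alpha$. Every $\sigma\in\Sigma$ has $\Esp_\sigma(\tau)\le\kappa$, and so $\Prob_\sigma(\psi_N)\le\kappa/N$ by Markov's inequality.
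\end{proof}

\subsection{Effectiveness}

The optimization problems are treated in~\cite{BGMR18} with the existential theory of the reals. For sure strategies, it is enough to add one variable to the system of Lemma~\ref{lem:key}.

\begin{lemma}\label{lem:two}
Given an MDP with weights $f$ and $w$, and rationals $\eps$ and~$\nu$, one can decide in polynomial time whether some sure strategy has $\Esp_\sigma(\TS_f)<\eps$ and $\Esp_\sigma(\TS_w)<\nu$. The same holds when the first inequality is non-strict.
\end{lemma}

\begin{proof}
Let $C\subseteq\mathbb{R}^2$ be the set of pairs $(\Esp_\sigma(\TS_f),\Esp_\sigma(\TS_w))$ with $\sigma$ sure. It is convex, by Kuhn's construction~\cite{Kuh53}. Indeed, given sure strategies $\sigma,\sigma'$ and $p\in(0,1)$, play after a history $h$ the average of $\sigma(h)$ and $\sigma'(h)$ with coefficients proportional to $p\,\Prob_\sigma(h)$ and $(1-p)\Prob_{\sigma'}(h)$, and play arbitrarily if both vanish. By induction, the probability of $h$ is the sum of these two numbers. So the new strategy is sure and realizes the convex combination.

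By separation of convex sets, $C$ misses the open quadrant $U=\{(x,z)\mid x<\eps,\ z<\nu\}$ exactly when some $\lambda\in[0,1]$ satisfies
\[
\lambda x+(1-\lambda)z\ge\lambda\eps+(1-\lambda)\nu\qquad\text{for all }(x,z)\in C.
\]
By Lemma~\ref{lem:key}, this means that \eqref{eq:ends}--\eqref{eq:bell} has a solution for the weight $\lambda f+(1-\lambda)w$ and the threshold $\lambda\eps+(1-\lambda)\nu$. The safe edges and $R$ do not depend on~$\lambda$, so this system is linear in $(\lambda,y)$. This proves the first claim.

For the second claim, the answer is yes if $C$ meets~$U$, so assume that it does not. Solve \eqref{eq:ends}--\eqref{eq:bell} for $f$ and~$\eps$. If there is no solution, some point of $C$ has $x<\eps$. The answer is then no, since a point of $C$ with $x\le\eps$ and $z<\nu$ would enter $U$ when moved slightly towards that point.

If $y$ is a solution, every sure $\sigma$ has $\Esp_\sigma(\TS_f)\ge y(s_\init)\ge\eps$. The answer is no if $y(s_\init)>\eps$. Otherwise, the induction~\eqref{eq:step} shows that $\Esp_\sigma(\TS_f)=\eps$ exactly when~\eqref{eq:bell} is an equality for every edge that $\sigma$ uses before reaching~$T$. Keep only the edges for which~\eqref{eq:bell} is an equality, make a sink of each state left without an edge, and apply Lemma~\ref{lem:key} to $w$ and $\nu$ in this MDP.
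\end{proof}

\begin{corollary}
\leavevmode
\begin{enumerate}
\item If all cycles have non-negative $w_1$-weight, then $\Pb(\eps)$ is decidable in pseudo-polynomial time, with the rational $\eps$ given in binary.
\item If all cycles have positive $w_1$-weight, or all have positive $w_2$-weight, then one can decide whether $\gamma$ is finite and, if so, approximate it to any precision.
\end{enumerate}
\end{corollary}

\begin{proof}
For a sure strategy, the probability of ending in a given set of targets is $\Esp_\sigma(\TS_f)$, where $f$ is $1$ on the steps that enter this set from outside and $0$ elsewhere. For the first claim, make all states $(\goal,c)$ of $\calN$ targets. Then $\phi^-$ means ending with $c<\nu_1$, and the non-strict form of Lemma~\ref{lem:two} applies.

For the second claim, Lemma~\ref{lem:key} decides whether $\Ssure$ is empty. If it is not, store in the states of $\calM$ the first $\min(N,\tau)$ steps of the history. The target reached then determines whether $\phi_N^-$ and $\psi_N$ hold. So Lemma~\ref{lem:two} and binary search approximate $\underline{\val}_N(\Ssure)$ and $\overline{\val}_N(\Ssure)$. By Lemmas~\ref{lem:limit} and~\ref{lem:complete}, these two numbers enclose $\gamma$ and their difference tends to~$0$.
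\end{proof}

\section{Conclusion}

When all cycles have non-negative $w_1$-weight, $\Pb(0)$ comes down to a bounded counter, an attractor and one system of linear inequalities. Sure reachability is what makes this possible, since it turns strategies into finite trees on which the signs of $w_2$ play no role. The same system decides $\Pb(\eps)$ under this assumption. We do not settle $\Pb(0)$ when $w_1$ has cycles of both signs, nor the status of $\eps=\gamma$ when only the $w_2$-weights of cycles are assumed positive.

\end{document}
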